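# Marriage as a sorting device: trading up does not sort an infinite society with a common ranking

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a continuous-time version of Costa's model of mate search in which all agents rank one another in the same strict order. Agents meet at random and leave their mates whenever someone better accepts them. The only stable matching is assortative, and every finite society eventually reaches it. We prove that the infinite society, started with everyone single, does not. It converges to a scale-invariant state in which between one fifth and one third of the agents are single and Kendall's correlation between mates is at most $3/4$. If couples also separate spontaneously, there is a unique, globally attracting steady state, and it tends to the same limit as frictions vanish. Slowing the search of all attached agents by any fixed factor does not change the limiting steady-state correlation. Trading up is also a steady-state equilibrium for forward-looking agents of any patience, provided that attractiveness has a finite mean and a nonincreasing hazard rate, and that being single is worth the same as the worst mate. In contrast, marriage with rank-dependent thresholds brings society arbitrarily close to the assortative matching.

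## 1 Introduction

Suppose you live in a city where everybody agrees on who is attractive. You and your mate are close in the ranking, but neither of you has promised anything. One day your mate meets someone slightly better and leaves. Being alone, you accept the next person who will have you, then a better one, and so on, until you are back near your old position. Each step of your climb leaves someone else alone. If people could meet ever faster, would these disturbances die out and leave everyone with an equal? Or does a society need marriage in order to sort itself?

Costa [1] proposed a simple model for comparing societies with and without marriage. Agents meet at random and *trade up*: two agents form a couple when both prefer this to their present situations. Marriage is the decision to stop searching once both mates are above a threshold. Costa's simulations use independent affinities. They show that marriage can raise average utility, and that the dynamics falls short of the Gale–Shapley matching [2]. Costa also asks who benefits when some agents are more liked than others, and leaves open the rigorous large $N$ limit and the long-time behavior without marriage. We answer these questions for a society in which differences in popularity determine all preferences.

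This is the case in which trading up should work best. As in Becker's theory [3], the unique stable matching pairs the two best agents, then the next two, and so on. Random blocking-pair dynamics reach stability in every finite two-sided market [4], and with a common ranking they do so in polynomial time [5, 6].

We show that the outcome is different in the regime emphasized in [1], where the population is much larger than the number of people anyone meets. The intuition is that, in a society sorted to precision $\varepsilon$, an abandoned agent breaks about $\log(1/\varepsilon)$ couples on the way back. Better sorting therefore makes each separation more disruptive. We identify the state to which the society converges instead, classify all frictionless steady states, and show that marriage restores sorting.

In the classical search models of marriage, couples stop searching. With a common ranking, society then splits into classes [7, 8, 9]. Adachi [10] and Lauermann and Nöldeke [11] give conditions, in markets with finitely many types, under which equilibria approach stable matchings as frictions vanish. Search while matched is familiar from job ladders [12], and two-sided versions are studied in [13, 14, 15]. Bartolucci and Monzón [15] show that it can generate positive sorting, and Simão and Todd [16] simulate partner switching with a common ranking. The closest precedent for persistent rematching is due to Lage-Castellanos and Mulet [17]. They use independent preferences, pair the two abandoned agents with each other, and solve a mean-field equation numerically. To our knowledge, the failure of sorting in the frictionless limit under a common ranking is new, as is the description of that limit.

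Section 2 presents the model and the results and considers possible objections. Section 3 contains the proofs, whose main tool is an exact sum rule that yields a comparison principle for steady states.

## 2 Model and results

### 2.1 Stochastic matching model with a common ranking

There are $N$ agents. Agent $i$ has *rank* $i/N$, and a smaller rank is better. In the notation of [1], the affinity matrix is $A_{ij}=u((j-\frac12)/N)$ for $j\ne i$ and $A_{ii}=0$, where the attractiveness $u$ is positive and strictly decreasing on $(0,1)$. The dynamics does not depend on the choice of $u$.

Time is continuous, and each pair meets at rate $1/N$. Write $i'$ for the mate of $i$, with $i'=\infty$ if $i$ is single. When $i$ and $j$ meet, they form a couple if $j<i'$ and $i<j'$, and their former mates become single. Each couple also separates spontaneously at rate $\delta\ge0$. The rule of [1] has $\delta=0$. Since the meeting rate is normalized, $\delta\to0$ is the limit of vanishing search frictions.

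For every attached agent $i$, spread mass $1/N$ uniformly on the square of side $1/N$ with upper right corner $(i/N,i'/N)$. Let $C^N_t(p,q)$ be the resulting mass of
$$R=[0,p]\times[0,q].$$
At grid points, this is the share of agents who have rank at most $p$ and a mate of rank at most $q$.

In general, a *state* is a symmetric measure $\pi$ whose marginals are dominated by Lebesgue measure. We identify it with $C(p,q)=\pi(R)$. The society occupies the unit square, but we also use states on other squares $[0,L]^2$ and on the quadrant $[0,\infty)^2$. Convergence means uniform convergence of $C$ on bounded sets. Since $C$ is 1-Lipschitz in each variable, the set of states is compact. The assortative matching is $C=\min(p,q)$.

The mass of inversions in $R$ is
$$I(p,q)=(\pi\otimes\pi)\{((x,y),(x',y'))\in R\times R:\ x<x',\ y>y'\}.$$
The share of singles and Kendall's rank correlation between mates are
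$$s=1-C(1,1),\qquad \tau=1-\frac{4I(1,1)}{C(1,1)^2}.$$
The assortative matching has $s=0$ and $\tau=1$.

**Proposition 1.** *Suppose that the initial states $C_0^N$ are deterministic and converge to $C_0$. Then $C^N_t$ converges in probability, uniformly on bounded time intervals, to the unique path of states that starts at $C_0$ and solves*
$$\partial_tC=V_\delta[C]:=(p-C)(q-C)-I-\delta C.\tag{1}$$

A *steady state* is a state with $V_\delta[C]=0$. Our main result describes the long-time behavior of (1).

**Theorem 2.** *There is a state $C^*$ on the quadrant that satisfies $C^*(Lp,Lq)=LC^*(p,q)$ for all $L>0$ and*
$$\frac{q^3}{5p^2}\ \le\ q-C^*(p,q)\ \le\ \frac{q^2}{3p}\qquad(0<q\le p),\tag{2}$$
*and for which the following hold on the unit square.*

*(a) If $\delta=0$ and everyone starts single, then $C_t\to C^*$ as $t\to\infty$.*

*(b) If $\delta>0$, there is a unique steady state $C^\delta$, and every solution of (1) converges to it. Moreover, $C^\delta\to C^*$ as $\delta\to0$.*

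*(c) The steady states for $\delta=0$ are exactly*
$$C^{[\theta]}(p,q)=\min(p,q,\theta)+C^*\big((p-\theta)_+,(q-\theta)_+\big),\qquad 0\le\theta\le1.\tag{3}$$

In (3), an elite of size $\theta$ is perfectly sorted, and the rest of society is a smaller copy of $C^*$. Both limits in the theorem select $\theta=0$.

Let $s^*$ and $\tau^*$ be the values of $s$ and $\tau$ in $C^*$. The equation $V_0[C^*]=0$ gives $I(1,1)=(s^*)^2$, so (2) implies
$$\frac15\le s^*\le\frac13,\qquad \tau^*=1-\Big(\frac{2s^*}{1-s^*}\Big)^2\le\frac34 .$$
Section 3.3 characterizes $C^*$ by an ordinary differential equation. Integrating it numerically gives $s^*\approx0.24$ and $\tau^*\approx0.58$. These approximations are not used in any proof.

Part (b) bears on the central planner proposed in [1]. Even if the planner installs the stable matching, an arbitrarily small separation rate eventually carries the infinite society close to $C^*$.

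### 2.2 Adding marriage

We use agent-dependent marriage thresholds, a variation suggested in [1], and choose them to imitate the classes of [7, 8]. Let $K$ divide $N$, and split society into $K$ equal classes of consecutive ranks. Each agent is willing to marry anyone from the same class or a better one. A couple is therefore married exactly when its members belong to the same class. Married agents stop meeting others, but still separate at rate $\delta$. Everyone else trades up as before.

**Theorem 3.** *With this marriage rule, for any initial matching and any $t>0$, the expected share of unmarried agents is at most $3^K\big(1/t+\sqrt{\delta+1/N}\big)$. Consequently,*
$$\mathbb E\sup_{p,q\le1}\big|C^N_t(p,q)-\min(p,q)\big|\le\frac1K+3^K\Big(\frac1t+\sqrt{\delta+\tfrac1N}\Big).$$

Thus, in the limits that lead to $C^*$ without marriage, society comes within $1/K$ of the assortative matching. We can also say who gains. Let $\Gamma(p)$ be $u(p)$ minus the expected utility of rank $p$ in the society described by $C^*$.

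**Corollary 4.** *Let $u(q)=\int_q^1y^{-1-\alpha}dy$ with $0\le\alpha<1$, so that attractiveness is exponential or shifted Pareto. Then $\Gamma$ is strictly decreasing and has positive average, and $\Gamma(1)<0$.*

For these utilities, the most liked agents gain most from sorting and the least liked lose. This is the reverse of the ordering observed in [1] for small differences in popularity and a common threshold.

### 2.3 Discussion and possible objections

A first objection is that attached people search less than singles. Give singles search effort $1$ and attached agents effort $\kappa\in(0,1]$, and multiply each pair's meeting rate by the product of their efforts. Steady states are defined by balancing the formation and dissolution of couples, as in equation (12) below.

**Theorem 5.** *For all $\delta>0$ and $\kappa\in(0,1]$ there is a unique steady state. As $\delta\to0$ with $\kappa$ fixed,*
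$$s\to\frac{\kappa s^*}{1-s^*+\kappa s^*},\qquad \tau\to\tau^* .$$

A uniform reduction of search leaves fewer people single, but it does not improve the limiting correlation. The marriage rule of Theorem 3 succeeds because it stops search selectively.

A second objection is that trading up is myopic. A better mate is more likely to leave, so a patient agent might prefer to stay. Return to $\kappa=1$, and let agents maximize expected utility discounted at rate $r$. They may reject anyone and may become single at any time.

**Theorem 6.** *Suppose that singles receive $0$ and that $u\in C^1((0,1])$ is integrable, with $u(1)=0$, $u'<0$ and $q|u'(q)|$ nonincreasing. Let $\delta>0$ and $r>0$. If society is in the state $C^\delta$ and everyone else trades up, then trading up is optimal for every agent, whether single or attached.*

The last condition on $u$ says that attractiveness has a nonincreasing hazard rate. It covers the utilities of Corollary 4, but not Gaussian attractiveness. Under these assumptions there are equilibria that converge to $C^*$ as $\delta$ and $r$ vanish. We do not claim that there are no other equilibria.

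Finally, the order of limits matters. For fixed $N$ and $\delta=0$, agents 1 and 2 eventually meet and never separate, then agents 3 and 4 do the same, and so on. The expected total time is at most $N^2/2$. Theorem 2 takes $N\to\infty$ first.

## 3 Analysis in the large $N$ limit

### 3.1 Warm-up: the evolution equation

**Proof of Proposition 1.** We follow the standard martingale method [18]. Allow $NL$ agents, for a fixed integer $L$, with each pair still meeting at rate $1/N$.

Fix a grid point $(p,q)$, and write $\chi(i,j)=1$ if $(i/N,j/N)\in R$ and $\chi(i,j)=0$ otherwise. A successful meeting changes $NC^N(p,q)$ by $\Delta(i,j)+\Delta(j,i)$, where
$$\Delta(i,j)=\chi(i,j)-\chi(i,i')-\chi(j',j).$$
Since $j<i'$ and $i<j'$, the first indicator is 1 whenever either of the other two is. So there are only two cases with $\Delta\neq0$.

- We have $\Delta=1$ when only the first indicator is 1. These conditions themselves make the meeting successful, so there are $N^2(p-C^N)(q-C^N)+O(N)$ such ordered pairs.
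- We have $\Delta=-1$ when all three indicators are 1. This says that $(i,i')$ and $(j',j)$ form an inversion in $R$, so there are $N^2I+O(N)$ such pairs.

Including separations, the drift of $C^N$ is $V_\delta[C^N]+O(1/N)$. This extends to all $(p,q)$, because $C^N$ interpolates its grid values bilinearly and $V_\delta[C]$ is Lipschitz in $(p,q)$, uniformly in $C$.

Jumps have size $O(1/N)$ and total rate $O(N)$. By Doob's inequality, the residual $C^N_t-C_0^N-\int_0^tV_\delta[C^N_v]\,dv$ tends to zero in probability at each $(p,q)$, uniformly for $t\le T$. The residuals are uniformly Lipschitz in $(p,q)$, so the convergence is also uniform on the square.

If one point of an inversion is fixed, the mass available to the other is a difference of two values of $C$. Hence $|I-\tilde I|\le4L\|C-\tilde C\|_\infty$, and $V_\delta$ is Lipschitz on states. By Gronwall's inequality, realizations whose residuals tend to zero form a Cauchy sequence, and their limit solves (1). The same inequality gives uniqueness and convergence in probability. ∎

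Equation (1) at $(p,q)$ involves only the restriction of the state to $R$. By uniqueness, the solutions with $C_0=0$ on different squares fit together into one on the quadrant. The arguments in Sections 3.1–3.3 apply both to squares and to the quadrant. We will use the scaling relation
$$V_{\delta/L}\big[L^{-1}C(L\,\cdot,L\,\cdot)\big](p,q)=L^{-2}V_\delta[C](Lp,Lq).\tag{4}$$

**The local form.** Write $\pi(dp,dq)=dp\,\mu_p(dq)$, where $\mu_p$ is a subprobability measure, and set
$$f(p,q)=1-\mu_p([0,q]),\qquad g(p,q)=f(q,p).$$
Thus $f$ is the probability that $p$ would accept $q$, and $g$ is the probability that $q$ would accept $p$. Define
$$a=\int_0^pf(x,q)\,dx=p-C,\qquad b=\int_0^qg(p,y)\,dy=q-C,\qquad D=\delta+a+b.$$
In a couple $(p,q)$, agent $q$ leaves at rate $a$, agent $p$ leaves at rate $b$, and $D$ is the total dissolution rate. We have
$$D\ge\delta+|p-q|,\qquad \partial_pD=2f-1,\qquad\partial_qD=2g-1,\tag{5}$$
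where the derivative formulas hold almost everywhere on each line.

For $(x,y)\in R$, split $f=f_0+f_1$ and $g=g_0+g_1$, with $f_0=f(x,q)$ and $g_0=g(p,y)$. Then $f_1=\mu_x((y,q])$ and $g_1=\mu_y((x,p])$, and Fubini's theorem gives
$$\int_Rf_0g_0=ab,\quad\int_Rf_1g_1=I,\quad\int_Ra\,d\pi=\int_Rfg_1,\quad\int_Rb\,d\pi=\int_Rgf_1.$$
Since $fg-fg_1-gf_1=f_0g_0-f_1g_1$, equation (1) is equivalent to
$$\partial_t\pi=fg\,dp\,dq-D\,\pi,\tag{6}$$
understood in time-integrated form on bounded sets.

**Lemma 7.** *For $\delta>0$ there is a unique steady state, and it attracts every solution.*

*Proof.* Let $\nu=\pi-\tilde\pi$ be the difference of two solutions, and put $\|\nu\|=\int e^{-\beta(p+q)}d|\nu|\le2/\beta$. We have
$$|f-\tilde f|(p,q)\le|\mu_p-\tilde\mu_p|([0,q]),\qquad |D-\tilde D|(p,q)\le2|\nu|(R).$$
The first bound and its mirror image give $\|(fg-\tilde f\tilde g)\,dp\,dq\|\le2\|\nu\|/\beta$. The marginal condition gives
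$$\int_{p\ge x,\,q\ge y}e^{-\beta(p+q)}d\tilde\pi\le\beta^{-1}e^{-\beta(x+y)},$$
so the second bound gives $\|(D-\tilde D)\tilde\pi\|\le2\|\nu\|/\beta$. As $D\ge\delta$, variation of constants in (6) yields
$$\|\nu_t\|\le e^{-\delta t}\|\nu_0\|+\frac4\beta\int_0^te^{-\delta(t-v)}\|\nu_v\|\,dv .$$
With $\beta=8/\delta$, Gronwall's inequality gives $\|\nu_t\|\le e^{-\delta t/2}\|\nu_0\|$.

Comparing a solution with its time translates shows that it converges. Its limit is steady by continuity of $V_\delta$, and the same contraction gives uniqueness and attraction. ∎

### 3.2 A sum rule and a comparison principle

Steady states satisfy $D\pi=fg\,dp\,dq$. With constant $D$, this would lead to the Liouville equation of the Mallows model [19]. Here $D$ depends on the state, and there are two competing effects. Available agents break up couples, which makes others available, but they also form couples, which makes others unavailable. The second effect cancels in the variable
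$$\Phi=f^2D .$$

**Lemma 8 (sum rule).** *In a steady state with $\delta\ge0$, for almost every $p$ and all $q$,*
$$\Phi(p,q)=\delta+p-\int_0^qf(p,y)^2\,dy.\tag{7}$$

*Proof.* For almost every $p>0$ we have $D(p,y)\mu_p(dy)=fg\,dy$. By (5), $D(p,\cdot)$ can vanish only at $y=p$. Hence $f(p,0)=1$, and wherever $D(p,\cdot)>0$ the function $f(p,\cdot)$ is locally Lipschitz with
$$\partial_qf=-fg/D.\tag{8}$$
There, $\partial_q\Phi=-2f^2g+f^2(2g-1)=-f^2$. If $D(p,p)=0$, then $\Phi(p,\cdot)$ is still continuous at $p$, because $0\le\Phi\le D$. Integration gives (7). ∎

Call a pair $(D,f)$ a *profile* if the following hold:

- $D\ge0$ is continuous, and $f$ is measurable with $0\le f\le1$;
- $D(p,q)=D(0,q)+\int_0^p(2f(x,q)-1)\,dx$;
- $\Phi=f^2D$ is absolutely continuous in $q$ for almost every $p$.

A profile is *upper* if $\partial_q\Phi\ge-f^2$ and *lower* if $\partial_q\Phi\le-f^2$. A steady state is both, with boundary values $D(0,q)=\delta+q$ and $\Phi(p,0)=\delta+p$.

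**Lemma 9 (comparison).** *Let $(D_+,f_+)$ be an upper profile and $(D_-,f_-)$ a lower profile, where $D_+$ and $D_-$ have no common zero. Suppose that $D_+(0,q)>D_-(0,q)$ for all $q$ and $\Phi_+(p,0)\ge\Phi_-(p,0)$ for almost every $p$. Then $D_+>D_-$ everywhere, and $\Phi_+(p,\cdot)\ge\Phi_-(p,\cdot)$ for almost every $p$.*

*Proof.* Suppose that $D_+=D_-$ somewhere in $[0,L]^2$, and choose such a point $(p_1,q_1)$ with $p_1$ minimal. On $[0,p_1]\times[0,L]$ we have $D_+\ge D_-$. Since there is no common zero, $D_+\ge m$ there for some $m>0$.

For almost every $p\le p_1$,
$$\partial_q\Phi_+\ge-\Phi_+/D_+,\qquad\partial_q\Phi_-\le-f_-^2\le-\Phi_-/D_+ .$$
It follows that $\Phi_+\ge\Phi_-$, and so
$$f_+\ge f_-\sqrt{D_-/D_+}\ge f_-D_-/D_+\ge f_--(D_+-D_-)/m .$$
Therefore $\partial_p(D_+-D_-)\ge-2(D_+-D_-)/m$ along $q=q_1$. The difference is positive at $p=0$, so it is positive at $p_1$, a contradiction.

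Thus $D_+>D_-$ everywhere, and the argument for $\Phi_+\ge\Phi_-$ now applies to almost every $p$. ∎

### 3.3 Steady states as frictions vanish

By Lemma 9, the dissolution rate $D^\delta=\delta+p+q-2C^\delta$ is increasing in $\delta$. Hence $C^\delta$ converges to a state $C^*$ as $\delta\downarrow0$. By continuity, $V_0[C^*]=0$. By (4) and uniqueness, $L^{-1}C^\delta(Lp,Lq)=C^{\delta/L}(p,q)$, so $C^*$ is homogeneous. Comparison with $D^\delta$ also shows that
$$D\le D^*\quad\text{for every steady state with }\delta=0.\tag{9}$$

To see that $C^*$ is not assortative, we construct explicit profiles. Let $B\in C^2((0,1])$ be convex, with
$$B(0^+)=B'(0^+)=0,\qquad2B'(1)=1+B(1).\tag{10}$$
For $q\le p$, put $z=q/p$ and $C=q-pB(z)$, and extend $C$ by symmetry. The last condition in (10) makes $C$ continuously differentiable across the diagonal. For $q\le p$ and $\delta=0$,
$$f=1+B-zB',\qquad g=B',\qquad D=p(1-z+2B),\qquad\rho:=\partial_p\partial_qC=zB''/p .$$
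Convexity and (10) give $\rho\ge0$ and $0\le f,g\le1$, so $C$ is a state.

We have $\partial_q\Phi+f^2=-2f(D\rho-fg)$. The function $D\rho-fg$ is symmetric, and for $q\le p$ it equals
$$\mathcal E[B]=z(1-z+2B)B''-(1+B-zB')B'.$$
Both $z^3/5$ and $z^2/3$ satisfy (10), and
$$\mathcal E[z^3/5]=\tfrac35z^2\big(1-2z+\tfrac65z^3\big)\ge0,\qquad\mathcal E[z^2/3]=-\tfrac23z^2(1-z)\le0 .$$
For the first inequality, the cubic has its minimum on $[0,1]$ at $z=\sqrt5/3$, where it equals $1-4\sqrt5/9>0$.

So $z^3/5$ defines a lower profile, denoted by underlined letters, and $z^2/3$ defines an upper profile. Lemma 9 gives $D^\delta>\underline D$. Hence
$$D^*\ge\underline D\ge0.39\max(p,q),\tag{11}$$
since the minimum of $1-z+\frac25z^3$ on $[0,1]$ is $1-\frac23\sqrt{5/6}>0.39$. The first inequality in (11) is the lower bound in (2).

**Lemma 10.** *Let $(D,f)$ be a steady state with $\delta=0$, or the explicit upper profile. If $D(\theta,\theta)>0$, then $D(\theta+p,\theta+q)\ge D^*(p,q)$ wherever the left side is defined.*

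*Proof.* We apply Lemma 9 to the translated profile and $(D^*,f^*)$. They have no common zero, because $D^*$ vanishes only at the origin. Since $\partial_q\Phi\ge-1$, we have $\Phi(\theta+p,\theta)\ge p$. Also,
$$D(\theta,\theta+q)=q+2a(\theta,\theta+q),$$
so it remains to show that $a(\theta,\theta+q)>0$.

For the explicit profile this is immediate. For a steady state, (5) and (8) give
$$f(x,\theta+q)\ge f(x,\theta)\,e^{-q/(\theta-x)}\quad\text{for almost every }x<\theta .$$
The claim follows because $\int_0^\theta f(x,\theta)\,dx=D(\theta,\theta)/2>0$. ∎

Applying Lemma 10 to the explicit upper profile and letting $\theta\downarrow0$ gives the upper bound in (2). Together with Lemma 7, this proves Theorem 2(b).

**Proof of Theorem 2(c).** Take a steady state with $\delta=0$. If $D$ vanishes on the whole diagonal, then $C=\min(p,q)$. Otherwise let $\theta=\inf\{p:D(p,p)>0\}$.

For $p\le\theta$ we have $C(p,p)=p$, so $C(p,q)=\min(p,q)$ whenever $\min(p,q)\le\theta$. The rest of $\pi$, translated by $(-\theta,-\theta)$, is therefore a steady state with dissolution rate $D(\theta+p,\theta+q)$. By (9), this rate is at most $D^*(p,q)$. Lemma 10, applied at points $\theta_n\downarrow\theta$ with $D(\theta_n,\theta_n)>0$, gives the reverse inequality. So $C=C^{[\theta]}$.

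Conversely, in $C^{[\theta]}$ both $D\pi$ and $fg\,dp\,dq$ vanish where $\min(p,q)\le\theta$. They agree elsewhere because $C^*$ is steady. ∎

On the quadrant, the same proof gives the family (3) with $\theta\in[0,\infty]$.

Finally, write $C^*=q-pB(q/p)$ for all $p,q>0$. By (11), the density $f^*g^*/D^*$ is locally bounded away from the origin. So $B''$ is locally bounded, $f^*$ and $g^*$ have continuous versions, and then $B\in C^2((0,\infty))$. By (2) and symmetry, $B$ satisfies (10). It is the unique convex solution of $\mathcal E[B]=0$ on $(0,1]$ satisfying (10), because any such solution defines a homogeneous steady state that is not assortative. In particular, $s^*=B(1)$.

### 3.4 The long-time limit without marriage

We now prove Theorem 2(a). Let $\delta=0$ and $C_0=0$, and work on the quadrant. Lemma 9 does not apply to time-dependent solutions, so we use scaling instead.

**Step 1: every limit point is steady.** By (4) and uniqueness,
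$$C_{Lt}(p,q)=L^{-1}C_t(Lp,Lq).$$
The Lipschitz property gives $|C_{Lt}-C_t|\le(L-1)(p+q)$ for $L>1$. Dividing by $(L-1)t$ and letting $L\downarrow1$ gives $|V_0[C_t]|\le(p+q)/t$. Every limit point as $t\to\infty$ is therefore some $C^{[\theta]}$, whose share of singles is $s^*(1-\theta)_+$.

Put $s(t)=1-C_t(1,1)$ and $S(T)=\int_0^Ts(t)\,dt$. Equation (1) gives $s'\ge-s^2$, so $s(t)\ge1/(1+t)$ and $S(T)\to\infty$. Scaling gives
$$h_t(x):=a_t(x,x)=b_t(x,x)=x\,s(xt),\qquad\int_0^Th_t(x)\,dt=S(xT).$$

**Step 2: $s(t)$ does not tend to zero.** Suppose that it does. Fix a small $\varepsilon>0$ and put $M=\log(1/\varepsilon)$. For all large $t$ we have $h_t\le\varepsilon$ on $[1,5]$. Define
$$\ell(v)=\begin{cases}M,&v\le\varepsilon,\\ \log(1/v),&\varepsilon\le v\le1,\\0,&1\le v\le\infty,\end{cases}\qquad\Psi(t)=\int_{1\le x\le4}\ell(y-x)\,\pi_t(dx,dy).$$
Then $0\le\Psi\le3M$. Let $Y_x$ have law $\mu_x$, with the missing mass placed at $\infty$. By (6), $\Psi'=G-H$, where
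$$G=\int_1^4\mathbb E\int_0^{Y_x}\big(\ell(y-x)-\ell(Y_x-x)\big)g(x,y)\,dy\,dx,\qquad H=\int_{1\le x\le4}\ell(y-x)\,a\,d\pi .$$
Here $G$ is the gain from trading up and $H$ is the loss from being left.

The inner integral in $G$ vanishes if $Y_x-x\le\varepsilon$. Otherwise put $v=\min(Y_x-x,1)$. The range $y\le x$ contributes $h(x)\log(v/\varepsilon)\le\varepsilon\log(v/\varepsilon)\le v$. The range $y>x$ contributes at most $\int_0^v\log(v/w)\,dw=v$. Thus
$$G\le2\int_1^4\!\int_x^{x+1}f(x,z)\,dz\,dx\le2\int_1^5h(z)\,dz .$$

The function $a$ increases in its first argument and decreases in its second. So for $y\le x$ we have $a(x,y)\ge\max(h(x),h(y))$. By the symmetry of $\pi$,
$$H\ge\frac M2\int_{[1,4]^2}\max(h(x),h(y))\,d\pi\ge\frac M2\int_2^3h(x)\,\mu_x([1,4])\,dx .$$
Among the agents $x\in[2,3]$, those with $Y_x<1$ have mass at most $h(1)$, and those with $Y_x>4$ have mass at most $h(3)$. Hence
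$$H\ge\frac M2\Big(\int_2^3h(x)\,dx-\varepsilon h(1)-\varepsilon h(3)\Big).$$

Integrate in time. Since $\Psi$ is bounded and $S$ is increasing,
$$\frac M2\big(S(2T)-2\varepsilon S(5T)\big)\le8S(5T)+O(1)\qquad(T\to\infty).$$
There are arbitrarily large $T$ with $S(5T)\le3S(2T)$, since otherwise $S$ would grow faster than linearly. Dividing by $S(2T)$ along these times gives $M(1-6\varepsilon)\le48$. This is false for small $\varepsilon$.

**Step 3: no sorted elite survives.** By Step 2, there is $\eta\in(0,s^*)$ such that $s(t)\ge\eta$ at arbitrarily large times. Take any $L>2$ with $s^*(1-2/L)\ge\eta$. We claim that, for all large $t$,
$$s(t)\ge\eta\quad\Longrightarrow\quad s(\lambda t)\ge s^*(1-2/L)\ \text{ for all }\lambda\in[L,L^2].$$
If not, choose counterexamples with $t_n\to\infty$, $\lambda_n\to\lambda$ and $C_{t_n}\to C^{[\theta]}$. Since $s(t_n)\ge\eta$, we have $\theta<1$. But then
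$$s(\lambda_nt_n)=1-\frac{C_{t_n}(\lambda_n,\lambda_n)}{\lambda_n}\ \longrightarrow\ s^*\Big(1-\frac\theta\lambda\Big)\ge s^*\Big(1-\frac1L\Big),$$
a contradiction.

Start from a large $t$ with $s(t)\ge\eta$, and apply the claim at $t,Lt,L^2t,\dots$. This gives $\liminf s\ge s^*(1-2/L)$. Since $L$ can be arbitrarily large, every limit point has $\theta=0$. By compactness, $C_t\to C^*$. ∎

### 3.5 Married couples and the gains from sorting

**Proof of Theorem 3.** Let $m_k(t)$ be the expected number of unmarried agents in class $k$, divided by $N$, with class 1 the best. Put $m_{<k}=\sum_{j<k}m_j$.

An unmarried agent accepts every classmate unless the agent's mate belongs to a better class. In that case the mate is also unmarried. If $n$ unmarried members of class $k$ accept all their classmates, they marry one another at total rate $n(n-1)/(2N)$. Jensen's inequality therefore gives
$$m_k'\le\delta+\frac1N-(m_k-m_{<k})_+^2 .$$

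Let $\eta(t)=1/t+\sqrt{\delta+1/N}$, and suppose that $m_{<k}\le c\eta$. Then $m_k<(2c+2)\eta$ near $t=0$. At a first time of equality we would have
$$m_k'\le\delta+\frac1N-(c+2)^2\eta^2<-\frac{2c+2}{t^2}=(2c+2)\eta',$$
which is impossible. So $m_{<k+1}\le(3c+2)\eta$. By induction, the expected unmarried share is at most $(3^K-1)\eta$.

For $p\le q$, every married agent in the first $\lfloor Kp\rfloor$ classes is counted in $C^N(p,q)$. Hence $p-C^N(p,q)$ lies between $0$ and $1/K$ plus the unmarried share. ∎

**Proof of Corollary 4.** By homogeneity, the mate of rank $p$ in $C^*$ has rank $pZ$, where $\mathbb P(Z>z)=f^*(1,z)$. In the unit society, $pZ>1$ means that the agent is single. The lower bound in (2) shows that $Z$ is unbounded. The upper bound gives
$$\mathbb E[1/Z]=\int_0^\infty\mathbb P(pZ\le1)\,dp=\lim_{p\to\infty}C^*(p,1)=1 .$$
Since $\Gamma(p)=u(p)-\mathbb E\,u(\min(pZ,1))$,
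$$\Gamma'(p)=-p^{-1-\alpha}\big(1-\mathbb E[Z^{-\alpha};\,pZ<1]\big)<0 .$$
The inequality follows from the strict Jensen inequality if $\alpha>0$, and from unboundedness if $\alpha=0$.

As $Z$ is not constant and $\mathbb E[1/Z]=1$, we have $\mathbb P(Z<1)>0$, so $\Gamma(1)<0$. Finally, symmetry gives $\int_0^1\Gamma=\int_0^1u(q)f^*(q,1)\,dq>0$. ∎

### 3.6 Slower search and forward-looking agents

**Proof of Theorem 5.** Let $\sigma(p)=1-\mu_p([0,1])$ be the probability of being single, and define
$$w=1-\sigma+\sigma/\kappa,\qquad F(p,q)=w(p)-\mu_p([0,q]).$$
The probability that $p$ accepts $q$, weighted by search effort, is $\kappa F(p,q)$. The balance equation, divided by $\kappa^2$, is therefore
$$F(p,q)F(q,p)\,dp\,dq=\Big(\frac\delta{\kappa^2}+\int_0^pF(x,q)\,dx+\int_0^qF(y,p)\,dy\Big)\pi.\tag{12}$$

Change both coordinates by $P(p)=\int_0^pw$, and let $L=P(1)\in[1,1/\kappa]$. The image of $\pi$ is a state $\hat C$ on $[0,L]^2$ with acceptance probability $\hat f=F/w$. Equation (12) becomes the steady form of (6) with separation rate $\delta/\kappa^2$. By Lemma 7, $\hat C=C^{\delta/\kappa^2}$ on this square.

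Since $\hat C(L,L)=1-s$ and $L=1-s+s/\kappa$, we have
$$(1-\kappa)\,C^{\delta/\kappa^2}(L,L)+\kappa L=1 .$$
The left side is continuous and strictly increasing from $0$ to $\infty$, so this determines $L$. The original coordinate is recovered from $dp=\big(1-(1-\kappa)\hat f(P,L)\big)dP$. This proves uniqueness, and reversing the construction proves existence.

As $\delta\to0$, Theorem 2(b) gives $L\to1/(1-s^*+\kappa s^*)$. So $s=\kappa(L-\hat C(L,L))$ has the stated limit. Kendall's correlation is continuous in the state and unchanged by increasing changes of coordinates, so it tends to $\tau^*$. ∎

**Proof of Theorem 6.** All quantities refer to $C^\delta$. By (7), we may use the continuous positive version
$$f(p,q)=\sqrt{\frac{\delta+p}{D(p,q)}}\ \exp\Big(-\frac12\int_0^q\frac{dy}{D(p,y)}\Big).$$
With this choice, (5), (7) and (8) hold everywhere.

*A bound on the dissolution rate.* We first prove
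$$q(1-g)^2\le D.\tag{13}$$
Consider the explicit lower profile. For $q\le p$,
$$q(1-\underline g)^2=pz\big(1-\tfrac35z^2\big)^2\le\frac{16p}{25\sqrt3}<0.37p .$$
For $q\ge p$ we have $1-\underline g\le2/5$. By (11), the lower profile satisfies (13) in both cases.

Put $X=\sqrt{D/q}$ and $\underline X=\sqrt{\underline D/q}$. Lemma 9, symmetry and (11) give $X\ge\underline X>1/2$ and $gX\ge\underline g\,\underline X$. Therefore
$$gX\ge\underline g\,\underline X\ge\underline X-\underline X^2\ge X-X^2 .$$
So $1-g\le X$, which is (13).

*The value of a mate.* Fix the agent's rank $p$, and let primes denote derivatives in $q$. For $r\ge0$, define $W_r$ on $(0,1]$ by
$$(r+D)W_r'=u'+(1-g)W_r,\qquad W_r(1)=0.\tag{14}$$
Since $(fD)'=-(1-g)f$, the solution for $r=0$ is
$$W_0(q)=\frac1{fD}\int_q^1|u'(y)|f(p,y)\,dy .$$
The hypothesis on $u$ gives $\int_q^1u'^2\le q\,u'(q)^2$, and the sum rule gives $\int_q^1f^2\le f^2D$. By the Cauchy–Schwarz inequality and (13),
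$$(1-g)W_0\le(1-g)\,|u'|\sqrt{q/D}\le|u'| .$$
Hence $W_0'\le0$.

For $r>0$, the difference $J=W_0-W_r$ satisfies $(r+D)J'\le(1-g)J$ and $J(1)=0$. Thus $J\ge0$ on $(0,1]$, and (14) gives $W_r'\le0$. Writing $W=W_r$, we also obtain $0\le W\le u/r$ from (14), so $W$ is integrable.

*Optimality.* Assign the value $U_\emptyset=r^{-1}\int_0^1W(y)g(p,y)\,dy$ to being single, and the value $U(q)=U_\emptyset+W(q)$ to having a mate of rank $q$. Then
$$rU(q)=u(q)-(\delta+a)W(q)+\int_0^q\big(W(y)-W(q)\big)g(p,y)\,dy .$$
Indeed, the two sides agree at $q=1$ and have the same derivative by (14). Since $W$ is nonnegative and nonincreasing, these are the agent's Bellman equations, and trading up attains the maximum in every decision.

Under any strategy, accumulated discounted utility plus $e^{-rt}$ times the current value is therefore a supermartingale. Under trading up it is a martingale. The current value is at most the initial value plus the sum of $U$ over all persons met, so its mean grows at most linearly. The terminal term thus vanishes in mean as $t\to\infty$, and trading up is optimal. ∎

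## 4 Conclusions

We determined the long-time limit from the all-single state, and the frictionless limit of steady states, for an infinite society with a common ranking whose members trade up in continuous time. The two limits coincide, and they are not the stable matching. At least a fifth of the agents are single, and the rank correlation between mates is at most $3/4$. Uniformly slower search by attached agents leaves the limiting correlation unchanged, and under the assumptions of Theorem 6 no agent gains by deviating. Marriage within classes removes the obstruction, so sorting is a further benefit of marriage as a search strategy.

Several questions remain open. For $\delta=0$, we do not know whether every initial state converges to one of the states (3). For finite $N$, it is natural to conjecture that society passes through these states, with $\theta$ growing on the time scale $N^2$. We have not treated the synchronous rounds of [1], or affinities that mix common and individual tastes. It would also be interesting to know whether Theorem 6 extends to Gaussian attractiveness, and whether other equilibria can sort a society without commitment.
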